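\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}
\newcommand{\dtv}{d_{\text{TV}}}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\begin{document}

\title{A Supporting-Line Proof of the Tight Bounds for Symmetric Divergence Measures, and an Application to Lossless Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum of a symmetric $f$-divergence at a given total variation distance is derived from a single supporting line of $f$, after the two densities have been replaced by their pointwise maximum and minimum. The proof needs no reduction to binary distributions, no optimization and no smoothness of $f$. Sason's tight bounds on the Bhattacharyya coefficient, the Chernoff information, the capacitory discrimination and Jeffreys' divergence are recovered. For source codes whose codewords are at least as long as those of the Shannon code, his refined source coding bound is given a one-line derivation, and it is complemented by a bound that is linear in the redundancy.
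\end{abstract}

\section{Introduction}
\label{sec:intro}

Inequalities between a divergence and the total variation distance convert information-theoretic estimates into statements about probabilities of events. For a symmetric $f$-divergence, the best possible lower bound has a closed form, which is due to Gilardoni \cite{Gilardoni}. This result is Theorem~1 of Sason's paper \cite{Sason}. That paper establishes tight bounds for four symmetric divergence measures, partly from Gilardoni's theorem and partly by separate arguments, and it uses one of them to refine a source coding inequality of Csisz\'{a}r \cite{Csiszar}.

Gilardoni obtained the formula as a special case of his solution for a general $f$. Guntuboyina, Saha and Schiebinger \cite[Corollaries~5.3 and~5.4]{GSS} reduce the problem to pairs of binary distributions, and then minimize over the parameter that remains free. Reid and Williamson \cite{RW} work with an integral representation of $f$-divergences. The shortest proof known to us is indicated by Nishiyama \cite[Remark~1]{Nishiyama}. It applies Jensen's inequality to the inverse of an auxiliary binary divergence, whose monotonicity and convexity have to be established first.

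The proof given here works with $f$ itself. Up to an explicit linear term, a symmetric $f$-divergence is unchanged when the densities $p$ and $q$ are replaced by $\max\{p,q\}$ and $\min\{p,q\}$. The masses of these two functions are determined by the total variation distance, so one supporting line of $f$ gives the exact minimum.

The use of the maximum and minimum has two close precedents. The textbook proof of Le Cam's inequality applies the Cauchy--Schwarz inequality to them \cite[Section~2.4]{Tsybakov}, and this is essentially the case $f(t)=1-\sqrt{t}$ of our argument. Br\"{o}cker \cite{Brocker} uses them to derive a bound for every $f$-divergence, which is not tight in general. We have not seen them used to prove Gilardoni's theorem. The bounds in Section~\ref{sec:bounds} are known, and the contribution of that section is their proof.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:bounds} states and proves Theorem~1 and Propositions~1--4 of \cite{Sason}, and compares the proof with earlier ones. Section~\ref{sec:coding} treats lossless source coding.

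\section{Preliminaries}
\label{sec:prelim}

Let $P$ and $Q$ be probability distributions on a common measurable space, with densities $p$ and $q$ with respect to a measure $\mu$. In the discrete case, $\mu$ is the counting measure. Logarithms are natural unless a base is shown, and $0\cdot\infty=0$.

\begin{definition}
The {\em total variation distance} is $\dtv(P,Q) \triangleq \frac12\int|p-q|\dmu$.
\end{definition}

\begin{definition}
For a convex function $f\colon(0,\infty)\to\mathbb{R}$ with $f(1)=0$, write
$$f(0)\triangleq\lim_{t\to0^+}f(t), \qquad f'(\infty)\triangleq\lim_{t\to\infty}\frac{f(t)}{t}.$$
Both limits lie in $(-\infty,\infty]$. For $a\ge0$, let
$$\varphi(a,b)\triangleq b\,f\Bigl(\frac ab\Bigr) \quad (b>0), \qquad \varphi(a,0)\triangleq a\,f'(\infty).$$
The {\em $f$-divergence} is $D_f(P\|Q)\triangleq\int\varphi(p,q)\dmu$. It is called {\em symmetric} if $D_f(P\|Q)=D_f(Q\|P)$ for all $P$ and $Q$.
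\end{definition}

The relative entropy $D(P\|Q)$ corresponds to $f(t)=t\log t$. Two facts are immediate from the definition. First, $\varphi(sa,sb)=s\,\varphi(a,b)$ for $s>0$. Second, if $f(t)\ge\alpha t+\beta$ for all $t>0$, then $\varphi(a,b)\ge\alpha a+\beta b$ for all $a,b\ge0$. In particular, $D_f(P\|Q)$ is well defined in $(-\infty,\infty]$.

For $\varepsilon\in[0,1]$, the following two pairs have total variation distance $\varepsilon$:
\begin{align}
P&=\Bigl(\frac{1-\varepsilon}{2},\,\frac{1+\varepsilon}{2}\Bigr), &
Q&=\Bigl(\frac{1+\varepsilon}{2},\,\frac{1-\varepsilon}{2}\Bigr), \label{eq:two}\\
P&=(\varepsilon,\,1-\varepsilon,\,0), & Q&=(0,\,1-\varepsilon,\,\varepsilon). \label{eq:three}
\end{align}

\section{Tight Bounds from a Supporting Line}
\label{sec:bounds}

The statements come first. They are proved in Section~\ref{sec:proofs} and discussed in Section~\ref{sec:discussion}.

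\subsection{Tight Bounds on a Symmetric $f$-Divergence}

\begin{theorem}
\label{thm:main}
Let $f\colon(0,\infty)\to\mathbb{R}$ be convex with $f(1)=0$, suppose that $D_f$ is symmetric, and put $\kappa\triangleq f(2)-2f(\frac12)$. For every $\varepsilon\in[0,1]$,
\begin{equation}
\min_{P,Q\colon \dtv(P,Q)=\varepsilon} D_f(P\|Q)
=(1-\varepsilon)\,f\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)-\kappa\,\varepsilon,
\label{eq:min}
\end{equation}
and the pair \eqref{eq:two} attains the minimum. At $\varepsilon=1$, the first term on the right stands for its limit $2f'(\infty)$. If $f$ is differentiable at~1, then $\kappa=2f'(1)$.
\end{theorem}

With $\kappa=2f'(1)$, this is Gilardoni's formula, which is stated in \cite[Theorem~1]{Sason} for a twice differentiable $f$.

\begin{remark}
\label{rem:max}
Under the same assumptions, the proof also yields
\begin{equation}
\max_{P,Q\colon \dtv(P,Q)=\varepsilon} D_f(P\|Q)=\varepsilon\,\bigl(f(0)+f'(\infty)\bigr),
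\label{eq:max}
\end{equation}
attained by the pair \eqref{eq:three}. This bound goes back to Vajda, and it is known to hold without symmetry (see \cite{Binette,SV}).
\end{remark}

\subsection{Tight Bounds on Four Divergence Measures}

\begin{definition}
The {\em Bhattacharyya coefficient}, {\em Chernoff information}, {\em capacitory discrimination} and {\em Jeffreys' divergence} are, respectively,
\begin{align*}
Z(P,Q)&\triangleq\int\sqrt{pq}\dmu, &
C(P,Q)&\triangleq-\inf_{\lambda\in[0,1]}\log\int p^{\lambda}q^{1-\lambda}\dmu,\\
\overline{C}(P,Q)&\triangleq D\Bigl(P\,\Big\|\,\frac{P+Q}{2}\Bigr)+D\Bigl(Q\,\Big\|\,\frac{P+Q}{2}\Bigr), &
J(P,Q)&\triangleq\frac{D(P\|Q)+D(Q\|P)}{2}.
\end{align*}
\end{definition}

\begin{proposition}
\label{prop:four}
If $\dtv(P,Q)=\varepsilon\in[0,1]$, then
\begin{gather}
1-\varepsilon\le Z(P,Q)\le\sqrt{1-\varepsilon^2}, \label{eq:Z}\\
C(P,Q)\ge-\tfrac12\log(1-\varepsilon^2), \label{eq:C}\\
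\overline{C}(P,Q)\ge(1+\varepsilon)\log(1+\varepsilon)+(1-\varepsilon)\log(1-\varepsilon), \label{eq:JS}\\
J(P,Q)\ge\varepsilon\log\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr), \label{eq:J}
\end{gather}
where the right sides of \eqref{eq:C} and \eqref{eq:J} are $+\infty$ at $\varepsilon=1$. The pair \eqref{eq:three} attains the lower bound in \eqref{eq:Z}, and the pair \eqref{eq:two} attains the other four bounds.
\end{proposition}

\begin{proposition}
\label{prop:J}
For every $\eta>0$, the infimum of $J(P,Q)$ subject to $D(P\|Q)=\eta$ is $\eta/2$, and the supremum is $+\infty$. The supremum subject to $\dtv(P,Q)=\varepsilon$ is also $+\infty$, provided that $\varepsilon\in(0,1]$.
\end{proposition}

\begin{remark}
Together, these two statements are Propositions~1--4 of \cite{Sason}, and \eqref{eq:C} and \eqref{eq:JS} also give the two corollaries stated there. As noted in \cite{Sason}, the lower bound in \eqref{eq:Z} is due to Kraft, and \eqref{eq:JS} was found by Tops{\o}e as a power series and by Bri\"{e}t and Harremo\"{e}s in closed form.
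\end{remark}

\subsection{Proofs}
\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $a>b\ge0$ and $\delta=a-b$. The vectors $(a,\delta)$ and $(b,2\delta)$ have the same sum, so division by that sum turns them into two probability distributions. For this pair, the symmetry of $D_f$ reads $\varphi(a,b)+2\delta f(\frac12)=\varphi(b,a)+\delta f(2)$, that is,
\begin{equation}
\varphi(b,a)=\varphi(a,b)-\kappa\,(a-b).
\label{eq:swap}
\end{equation}

Now let $\dtv(P,Q)=\varepsilon$, and put $M=\max\{p,q\}$ and $m=\min\{p,q\}$. Since $M+m=p+q$ and $M-m=|p-q|$, we have $\int M\dmu=1+\varepsilon$ and $\int m\dmu=1-\varepsilon$. Applying \eqref{eq:swap} at the points where $p<q$ shows that $\varphi(p,q)=\varphi(M,m)-\kappa\,(q-m)$ everywhere. Hence
\begin{equation}
D_f(P\|Q)=\int\varphi(M,m)\dmu-\kappa\,\varepsilon.
\label{eq:sorted}
\end{equation}

For $\varepsilon<1$, let $\alpha t+\beta$ be a supporting line of $f$ at $t=\frac{1+\varepsilon}{1-\varepsilon}$. Then
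\begin{equation}
\int\varphi(M,m)\dmu\;\ge\;\int(\alpha M+\beta m)\dmu
\;=\;\alpha(1+\varepsilon)+\beta(1-\varepsilon)
\;=\;(1-\varepsilon)\,f\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr).
\label{eq:line}
\end{equation}
Equality holds for the pair \eqref{eq:two}, because $M/m=\frac{1+\varepsilon}{1-\varepsilon}$ at both of its points. For $\varepsilon=1$, we have $m=0$ almost everywhere, so the integral in \eqref{eq:sorted} equals $2f'(\infty)$. This proves \eqref{eq:min}.

Finally, \eqref{eq:swap} with $(a,b)=(t,1)$ gives $\kappa=\frac{f(t)}{t-1}+\frac{f(1/t)}{1/t-1}$ for $t>1$. If $f'(1)$ exists, both quotients tend to it as $t\to1^+$. \hfill$\blacksquare$

\subsubsection{Proof of Remark~\ref{rem:max}}

By convexity, $f(t)/(t-1)$ is non-decreasing on $(1,\infty)$, and its limit is $f'(\infty)$. Thus $\varphi(M,m)\le(M-m)f'(\infty)$, with equality where $M=m$ or $m=0$. By \eqref{eq:sorted}, $D_f(P\|Q)\le(2f'(\infty)-\kappa)\,\varepsilon$, with equality for the pair \eqref{eq:three}. Taking $(a,b)=(1,0)$ in \eqref{eq:swap} gives $f'(\infty)-\kappa=f(0)$, and \eqref{eq:max} follows. \hfill$\blacksquare$

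\subsubsection{Proof of Proposition~\ref{prop:four}}

The symmetric quantities $1-Z$, $\overline{C}$ and $J$ are the $f$-divergences of
$$1-\sqrt{t}, \qquad t\log\frac{2t}{1+t}+\log\frac{2}{1+t}, \qquad \frac{(t-1)\log t}{2}.$$
These functions vanish at~1, and their second derivatives $\frac14t^{-3/2}$, $\frac{1}{t(1+t)}$ and $\frac{1+t}{2t^2}$ are positive. By Theorem~\ref{thm:main}, each of the three divergences is minimized by the pair \eqref{eq:two}. Evaluating them at this pair gives the upper bound in \eqref{eq:Z} and the bounds \eqref{eq:JS} and \eqref{eq:J}. The lower bound in \eqref{eq:Z} is \eqref{eq:max} for $f(t)=1-\sqrt t$, where $f(0)=1$ and $f'(\infty)=0$.

As in \cite{Sason}, the choice $\lambda=\frac12$ gives $C\ge-\log Z$, so \eqref{eq:C} follows from \eqref{eq:Z}. For the pair \eqref{eq:two} with $\varepsilon<1$, the integral in the definition of $C$ is a sum of two terms whose product is $\frac14(1-\varepsilon^2)$ for every $\lambda$. This sum is at least $\sqrt{1-\varepsilon^2}$ by the arithmetic-geometric mean inequality, so \eqref{eq:C} holds with equality. For $\varepsilon=1$, both sides of \eqref{eq:C} are infinite. \hfill$\blacksquare$

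\subsubsection{Proof of Proposition~\ref{prop:J}}

If $D(P\|Q)=\eta$, then $J(P,Q)\ge\eta/2$ because $D(Q\|P)\ge0$. Take $P=(s,1-s)$ and $Q=(t,1-t)$ with $0<t<s<1$. As $t$ decreases from $s$ to~0, $D(P\|Q)$ varies continuously from 0 to $\infty$, so it equals $\eta$ for some $t$. For this $t$ we have $D(Q\|P)\le-\log(1-s)$, which tends to 0 as $s\to0$. The infimum is therefore $\eta/2$.

The pair $P=(1,0)$, $Q=(e^{-\eta},1-e^{-\eta})$ has $D(P\|Q)=\eta$ and $J(P,Q)=\infty$. The pair \eqref{eq:three} has $J(P,Q)=\infty$ whenever $\varepsilon>0$. \hfill$\blacksquare$

\subsection{Discussions on the Proof}
\label{sec:discussion}

\begin{discussion}
Identity \eqref{eq:swap} is the known condition on $f$ for $D_f$ to be symmetric (see \cite{Gilardoni} and \cite[Section~II]{Sason}), and it was derived above to keep the proof self-contained. With this condition granted, the proof of the bound consists of \eqref{eq:sorted} and \eqref{eq:line}. The second of these is the standard tangent-line proof of Jensen's inequality.

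The reduction to binary distributions, used in \cite{GSS} and recently for quantum divergences in \cite{WKS}, merges the sets $\{p\ge q\}$ and $\{p<q\}$ into one point each. The value of $\varepsilon$ does not determine the masses of these two points, so a second step is needed to minimize over them. In \eqref{eq:sorted}, the two sets are treated together. Only the total masses $1\pm\varepsilon$ enter, and nothing is left to minimize.

The proof in \cite{Nishiyama} also avoids this minimization. It introduces the divergence $g(\varepsilon)$ of the pair \eqref{eq:two}, and it applies Jensen's inequality to $g^{-1}$ under the mixture $\frac12(P+Q)$. There, $f$ is twice differentiable and strictly convex, and the required properties of $g$ are found by differentiation. One can shorten that argument by applying Jensen's inequality to $g$ directly, but $g$ must still be introduced and shown to be convex. In \eqref{eq:line}, the convex function is the given $f$.
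\end{discussion}

\begin{discussion}
Br\"{o}cker's argument \cite{Brocker} writes $\varphi(p,q)=\varphi(M,q)+\varphi(m,q)$ and applies Jensen's inequality to each term. It gives $D_f(P\|Q)\ge f(1+\varepsilon)+f(1-\varepsilon)$ without any symmetry. For Jeffreys' divergence, this is exactly half of the tight bound \eqref{eq:J}. Symmetry allows $M$ to be compared directly with $m$, and this removes the loss.
\end{discussion}

\section{Bounds for Lossless Source Coding}
\label{sec:coding}

Let a memoryless source have a positive probability mass function $P$ on a finite or countable alphabet $\mathcal{U}$. Consider a uniquely decodable code over $d\ge2$ letters, with codeword lengths $l(u)$ and finite average length. Define
$$R(u)\triangleq d^{-l(u)}, \qquad c\triangleq\sum_u R(u), \qquad Q\triangleq\frac{R}{c}.$$
The redundancy $\Delta_d$ is the average length minus the source entropy to the base $d$, so
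\begin{equation}
\Delta_d\log d=\sum_u P(u)\log\frac{P(u)}{R(u)}=D(P\|Q)-\log c.
\label{eq:red}
\end{equation}
The Kraft--McMillan inequality $c\le1$ gives $D(P\|Q)\le\Delta_d\log d$. Csisz\'{a}r \cite{Csiszar} combines this with Pinsker's inequality, and the first improvement in \cite{Sason} uses the optimal form of Pinsker's inequality instead. The refined bound of \cite{Sason} applies to codes that satisfy
\begin{equation}
l(u)\ge\Bigl\lceil\log_d\frac{1}{P(u)}\Bigr\rceil, \quad \forall\,u\in\mathcal{U}.
\label{eq:cond}
\end{equation}
This condition is equivalent to $R\le P$. It holds for the Shannon code, but not in general for Huffman codes.

\begin{proposition}
\label{prop:code}
If \eqref{eq:cond} holds and $\varepsilon=\dtv(P,Q)$, then
\begin{gather}
\varepsilon\log\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)\le\frac{\Delta_d\log d}{2}, \label{eq:refined}\\
\varepsilon\le1-d^{-\Delta_d}\le\Delta_d\log d. \label{eq:linear}
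\end{gather}
\end{proposition}

\begin{IEEEproof}
The functions $\log(P/Q)$ and $\log(P/R)$ differ by a constant, and the second is non-negative. Hence
$$2J(P,Q)=\sum_u\bigl(P(u)-Q(u)\bigr)\log\frac{P(u)}{R(u)}\le\sum_uP(u)\log\frac{P(u)}{R(u)}=\Delta_d\log d,$$
and \eqref{eq:refined} follows from \eqref{eq:J}.

Next, $R\le P$ and $R\le Q$, so $1-\varepsilon=\sum_u\min\{P(u),Q(u)\}\ge c$. By \eqref{eq:red} and $D(P\|Q)\ge0$, we have $c\ge d^{-\Delta_d}$. Together with $1-e^{-x}\le x$, this gives \eqref{eq:linear}.
\end{IEEEproof}

The left side of \eqref{eq:refined} is increasing in $\varepsilon$, and solving for $\varepsilon$ gives the refined bound of \cite[Section~IV]{Sason}. As $\Delta_d\to0$, that bound behaves like $\frac12\sqrt{\Delta_d\log d}$. Inequality \eqref{eq:linear}, which we have not found in the literature, is therefore stronger for all sufficiently small positive redundancies.

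The factor $\log d$ in \eqref{eq:linear} cannot be reduced. Let $n=d^k$ with $k\ge1$, and take $n^2-1$ source symbols, all with codewords of length $2k$. Give $n$ of them probability $(n+1)/n^3$, and give each of the others probability $1/n^2$. Then \eqref{eq:cond} holds, $Q$ is uniform, and
$$\varepsilon=\frac{n^2-n-1}{n^2(n^2-1)}, \qquad \Delta_d\log d=\frac{n+1}{n^2}\,\log\Bigl(1+\frac1n\Bigr).$$
The ratio of these two quantities tends to 1 as $k\to\infty$.

\end{document}
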